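\documentclass[twoside]{IEEEtran}
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Is}{\mathrm{I}_*}
\newcommand{\Jb}{\mathrm{J}_b}
\newcommand{\eps}{\varepsilon}
\newcommand{\vro}{\varrho}
\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\title{\LARGE\bf Sequential Maximin Information\\ and State Estimation at the Zero-Error Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zero-error capacity $C_0$ of a memoryless channel equals its peak maximin information rate. It also decides whether a linear plant of entropy $H\neq C_0$ can be tracked across the channel with bounded error. Both facts concern exponential rates only. This paper introduces a sequential form of maximin information and proves an exact coding theorem for it, valid for every causal channel without feedback. For undisturbed unstable plants with measured state and semisimple marginal modes, it determines which regular subexponential error bounds are achievable, up to a factor $t^{1+\eps}$. The case $C_0=H$ is then studied for such plants over finite memoryless channels. Bounded errors are shown to force $2^{C_0}$ to be additive over the components of the confusability graph. If each component attains its capacity at a finite block length, this condition is also sufficient. It can fail even when optimal block codes carry $tC_0-o(1)$ bits. Finally, over an explicit 126-letter channel, the logarithm of the least possible error growth at $C_0=H$ has order $t^{1/3}$. Over the same channel, the logarithm of the least error for a scalar plant with bounded disturbances has order $(C_0-H)^{-1/2}$ as $H\uparrow C_0$.
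\end{abstract}

\section{INTRODUCTION}

The questions studied here arise from two theorems of Nair \cite{nair}. The first states that the zero-error capacity $C_0$ of a stationary memoryless channel \cite{shannon} is the peak rate of a nonstochastic index, the {\em maximin information} $\Is$. The second applies this identity to an undisturbed linear time-invariant (LTI) plant of entropy $H$. Uniformly bounded estimation errors require $C_0\geq H$, and are achievable if $C_0>H$.

These results have since been carried over to finite-state channels \cite{saberi} and multiple access channels \cite{zafzouf}, and the coding theorem has been extended to codes that tolerate some ambiguity \cite{rangi}. The estimation conditions in this line of work still compare one rate with another. They do not see subexponential factors in the error, and they do not say whether an undisturbed plant can be tracked when $C_0=H$.

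It might be hoped that finer information about block codes would fill the gap. Much is now known in that direction. In particular, Chen {\em et al.} \cite{chen} construct, for each integer $k\geq0$, finite channels whose best codes of length $t$ carry $tC_0-\frac k2\log t+O(1)$ bits. However, a block code is judged at one time, whereas an estimator is judged at all times. It turns out that this difference is decisive.

Four contributions are made, all for channels without feedback. In section \ref{infsec}, a {\em sequential maximin information} is defined, and an exact coding theorem is proved for every causal channel (Theorem \ref{codingthm}). Nair's identity is the case of a single decoding deadline. In section \ref{estsec}, this index is shown to determine the achievable subexponential accuracy for undisturbed LTI plants up to a factor $t^{1+\eps}$, under observability and regularity assumptions (Theorem \ref{estthm}). Section \ref{critsec} contains the main result, Theorem \ref{critthm}: if $C_0=H$ and the channel is finite and memoryless, then bounded errors force $2^{C_0}$ to be additive over the components of the channel. The converse holds when each component attains its capacity at a finite length and the marginal modes of the plant are semisimple. Lastly, for a class of nonadditive channels, sequential coding is shown to lose order $t^{1/3}$ bits where block coding loses only $\frac12\log t$. This gives the order of the logarithm of the optimal error at capacity (Theorem \ref{cubethm}) and, for scalar plants with disturbances, just below it (Theorem \ref{distthm}).

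\section{Uncertain Channels}

Following \cite{nair}, an {\em uncertain variable} $X$ is a map on a sample space that carries no measure. Its range is written $\llb X\rrb$, and its range given $Y=y$ is written $\llb X|y\rrb$. The sample space is assumed large enough to realize all ranges considered. Logarithms are to base 2, $\|\cdot\|$ is the maximum norm, and $c$ denotes positive constants that may vary from line to line.

\begin{dfn}[Causal Channel]
A {\em causal channel} with alphabets $\mb S,\mb Q$ assigns a nonempty set $\mb T(s(0:t-1))\subseteq\mb Q^t$ to each input word of length $t\geq0$. For every $s(t)$, this set must equal the set of length-$t$ prefixes of $\mb T(s(0:t))$. An input signal $S$ with values in $\mb S^\infty$ produces an output $Q$ with
\[
\llb Q(0:t-1)|s\rrb=\mb T(s(0:t-1)),\quad s\in\llb S\rrb .
\]
The channel is {\em (stationary) memoryless} if $\mb T(s(0:t-1))=\prod_{i<t}\mb T(s(i))$, and {\em finite} if $\mb S$ is finite. $\diamondsuit$
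\end{dfn}

Write $s\sim_t s'$ if $\mb T(s(0:t-1))$ meets $\mb T(s'(0:t-1))$. Then $s\sim_0s'$ always holds, and $s\sim_{t+1}s'$ implies $s\sim_ts'$. Let $M(t)$ be the supremal size of a set of inputs no two of which are related by $\sim_t$. For a memoryless channel, $C_0=\sup_t t^{-1}\log M(t)$.

A finite memoryless channel is described by its {\em confusability graph} $\Gamma$, in which distinct letters are adjacent if they share an output. Write $+$ for disjoint union, $\boxtimes$ for the strong product, $\Gamma^t$ for the strong power and $\alpha$ for the independence number. Then $M(t)=\alpha(\Gamma^t)\leq\Theta(\Gamma)^t$, where $\Theta(\Gamma):=2^{C_0}$. If equality holds for some $t\geq1$, then $\Gamma$ {\em attains its capacity at a finite length}.

\section{Sequential Maximin Information}
\label{infsec}

\subsection{Previous Work}

Call a partition of $\llb S\rrb$ {\em $t$-isolated} if inputs related by $\sim_t$ always lie in the same set. These are the overlap-isolated partitions of \cite{nair}, and $\Is[S(0:t-1);Q(0:t-1)]$ is the largest log-cardinality among them. Theorem IV.1 of \cite{nair} states that, for a memoryless channel,
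\begin{equation}
C_0=\sup_{t\geq1,\,S}\frac{\Is[S(0:t-1);Q(0:t-1)]}{t}.
\label{nairid}
\end{equation}
The signal $S$ may be chosen afresh for each $t$. The definition below requires one signal to serve all times, as in the stochastic theory of anytime coding \cite{sahai}.

\subsection{Ladders and Cuts}

\begin{dfn}[Sequential Maximin Information]
\hfill
\begin{enumerate}
\item A {\em ladder} for $S$ is a sequence $(\mathcal P_t)_{t\geq0}$ of successively finer finite partitions of $\llb S\rrb$, such that $\mathcal P_t$ is $t$-isolated and every decreasing sequence of sets $\mb P_t\in\mathcal P_t$ has nonempty intersection.
\item A {\em cut} is a finite family $\mathcal C$ of pairs $(t,\mb P)$, with $\mb P\in\mathcal P_t$, whose sets cover $\llb S\rrb$.
\item A {\em demand} is a function $b:\ZZ_{\geq0}\to\RR\cup\{-\infty\}$. The {\em sequential maximin information} relative to $b$ is
\[
\Jb[S;Q]:=\sup_{\text{ladders}}\ \inf_{\text{cuts }\mathcal C}\ \log\sum_{(t,\mb P)\in\mathcal C}2^{-b(t)}.
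\]
\item The channel {\em sustains} $b$ if $\Jb[S;Q]>-\infty$ for some $S$. $\diamondsuit$
\end{enumerate}
\end{dfn}

{\bf Remarks:} A cut lets an adversary choose when to stop the transmission, on the basis of what has been decoded. Then $\Jb$ measures the surplus of information over the demand under the worst stopping rule. Bounded changes in $b$ do not affect whether it is sustained.

Ladders will be constructed as follows.

\begin{lem}
\label{masslem}
Let $\mb K$ be a compact metric space with a finite Borel measure $\mu$, and let $f:\mb K\to\mb S^\infty$ be any map. Let $(\mathcal K_t)$ be successively finer finite partitions of $\mb K$ into compact sets, those of $\mathcal K_t$ having measure at most $2^{-b(t)}$. Suppose that $f(x)\sim_tf(x')$ only if $x,x'$ lie in the same set of $\mathcal K_t$. Then a signal with range $f(\mb K)$ has $\Jb[S;Q]\geq\log\mu(\mb K)$.
\end{lem}

{\em Proof:} Distinct sets of $\mathcal K_t$ have disjoint images, which form a $t$-isolated partition. By compactness these partitions form a ladder. Every cut pulls back to a cover of $\mb K$, so its sum is at least $\mu(\mb K)$. $\Box$

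\subsection{The Coding Theorem}

A {\em sequential zero-error code} of size $L>0$ for the demand $b$ consists of a map $u\mapsto s_u$ from $[0,L)$ to $\mb S^\infty$, and successively finer finite partitions $\mathcal I_t$ of $[0,L)$ into half-open intervals of length at most $2^{-b(t)}$. It is required that $s_u\sim_ts_{u'}$ only if $u,u'$ lie in the same interval of $\mathcal I_t$. Thus, at every time $t$, the receiver knows the message $u$ to within $2^{-b(t)}$. Let $L_b$ be the supremal size, with $L_b=0$ if no code exists.

\begin{thm}[Sequential Coding Theorem]
\label{codingthm}
For every causal channel and every demand $b$,
\[
\log L_b=\sup_S\Jb[S;Q].
\]
\end{thm}

{\em Proof:} Take a code of size $L$ and let $0<\eps<L$. Its intervals have countably many endpoints, so some compact $\mb K\subset[0,L)$ of Lebesgue measure at least $L-\eps$ avoids them all. Each interval meets $\mb K$ in a compact set. Lemma \ref{masslem} gives $\sup_S\Jb\geq\log(L-\eps)$.

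Conversely, take a ladder all of whose cuts have sum at least $L>0$. For $\mb P\in\mathcal P_t$, let $m(t,\mb P)$ be the infimum of $\sum2^{-b(t')}$ over finite covers of $\mb P$ by pairs $(t',\mb P')$ with $t'\geq t$ and $\mb P'\in\mathcal P_{t'}$. Then $m(t,\mb P)\leq2^{-b(t)}$ and
\[
m(t,\mb P)\leq\sum_{\mb P'\in\mathcal P_{t+1},\,\mb P'\subseteq\mb P}m(t+1,\mb P').
\]
Also $\mathcal P_0=\{\llb S\rrb\}$ and $m(0,\llb S\rrb)\geq L$. Assign $[0,L)$ to this root. Recursively split the interval of $(t,\mb P)$ among its children, giving $(t+1,\mb P')$ a possibly empty interval of length at most $m(t+1,\mb P')$. Each $u\in[0,L)$ now selects a decreasing sequence of sets. Choosing $s_u$ in their intersection yields a code of size $L$. $\Box$

{\bf Remarks:} If $b$ equals $0$ at one time $t$ and $-\infty$ elsewhere, then $L_b=M(t)$ and $\Jb=\Is[S(0:t-1);Q(0:t-1)]$. This recovers (\ref{nairid}) and its finite-state version \cite{saberi}. The second half of the proof is the max-flow min-cut argument on a tree, familiar from Frostman's lemma and from \cite{lyons}.

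\section{State Estimation over Causal Channels}
\label{estsec}

\subsection{Formulation and Prior Work}

Consider the plant
\[
X(t+1)=AX(t)\in\RR^n,\qquad Y(t)=GX(t),
\]
where $X(0)$ ranges over a ball of positive radius about the origin. A coder chooses $S(t)$ as a function of $t$ and $Y(0:t)$. An estimator forms $\hat X(t)$ from $t$ and $Q(0:t-1)$, with error $E(t)=X(t)-\hat X(t)$.

Fix $\vro>0$ below the spectral radius of $A$. Let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of magnitude greater than $\vro$, with repeats, and put
\[
H:=\sum_{i=1}^d\log|\lambda_i/\vro|.
\]
Given a positive sequence $e$, the coder-estimator has {\em accuracy} $e$ if $\sup\llb\|E(t)\|\rrb\leq c\vro^te(t)$ for all $t$. Accuracy $e\equiv1$ is called {\em bounded error}; it is the $\vro$-exponential uniform boundedness of \cite{nair}. A sequence $e$ is {\em regular} if it is nondecreasing and $e(t+1)/e(t)\to1$. The assumptions are:
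\begin{description}
\item[A1:] Either $G$ has full column rank, or $(G,A)$ is observable and the channel is memoryless.
\item[A2:] Whatever the plant trajectory, every word in $\mb T(S(0:t-1))$ is a possible value of $Q(0:t-1)$.
\item[A3:] Any eigenvalues of magnitude exactly $\vro$ (the marginal modes) are semisimple.
\end{description}

The role of $C_0$ in estimation was found by Matveev and Savkin \cite{matveev}, for disturbed plants and stochastic channels. In the present setting with a memoryless channel, Theorem V.1 of \cite{nair} shows that bounded error requires $C_0\geq H$, while $C_0>H$ permits $\vro^{-t}E(t)\to0$ uniformly.

\subsection{Subexponential Accuracy}

\begin{thm}
\label{estthm}
Consider any causal channel, and assume A1--A2. If accuracy $e$ is achievable, then the channel sustains
\begin{equation}
tH-d\log\big(e(t)r(t)\big)
\label{necdemand}
\end{equation}
for every positive sequence $r$ with $\sum_t1/r(t)<\infty$.

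Conversely, if A3 holds, $e$ is regular and the channel sustains $tH-d\log e(t)$, then accuracy $e$ is achievable.
\end{thm}

\subsubsection{Proof of Necessity}

Identify the invariant subspace of $\lambda_1,\ldots,\lambda_d$ with $\RR^d$. Scale its coordinates so that their norm is at most one third of the norm inherited from $\RR^n$. Let $D$ be the restriction of $A/\vro$, so that $|\det D|=2^H$. Fix a closed cube $\mb X\subset\RR^d$ of possible initial states, with volume $\nu>0$. Let $f(x)$ be the input sequence produced by $x\in\mb X$.

If $\sup\llb\|E(t)\|\rrb\leq\vro^te(t)$, then
\begin{equation}
f(x)\sim_tf(x')\ \Longrightarrow\ \|D^t(x-x')\|<e(t),
\label{key}
\end{equation}
because by A2 the two states can lead to the same estimate. Constant factors in $e$ and $r$ do not matter, so assume (\ref{key}) for all $t$ and $\sum_td/r(t)\leq1/2$.

For each $t$, lay a grid of side $r(t)$ on the image of $\mb X$ under $D^t/e(t)$. Delete the points whose images are at distance less than $1/2$ from a grid hyperplane. Averaging over translates shows that the grid can be placed so that at most a fraction $d/r(t)$ of $\mb X$ is deleted. The points never deleted form a compact set $\mb K$ of volume at least $\nu/2$.

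Let $\mathcal K_t$ classify the points of $\mb K$ by their grid cubes at times $0,\ldots,t$. Its sets are compact and have volume at most $(e(t)r(t))^d2^{-tH}$. If $f(x)\sim_tf(x')$, then (\ref{key}) applies at every time up to $t$, so $x,x'\in\mb K$ share all these cubes. Lemma \ref{masslem} now gives (\ref{necdemand}).

\subsubsection{Proof of Sufficiency}

A message interval must be mapped onto a set of states with no loss of rate, even when $D$ has unequal eigenvalues or Jordan blocks.

\begin{lem}[Adapted Space-Filling Curve]
\label{curvelem}
Let all eigenvalues of $D\in\RR^{d\times d}$ have magnitude greater than 1, let $e$ be regular and let $L>0$. Every bounded subset of $\RR^d$ lies in the range of a map $g:[0,L)\to\RR^d$ such that, for some $c$ and all $t$,
\[
|u-u'|\leq\frac{e(t)^d}{|\det D|^{t}}\ \Longrightarrow\ \|D^t(g(u)-g(u'))\|\leq ce(t).
\]
\end{lem}

{\em Proof:} See appendix \ref{curvepf}. $\Box$

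By Theorem \ref{codingthm} there is a sequential code of some size $L$ for the demand $tH-d\log e(t)$. Suppose first that $G$ has full column rank, so that the coder knows $X(0)$. It picks $u$ such that $g(u)$ is the spectral component of $X(0)$ in $\RR^d$, and sends $s_u$. At time $t$ the estimator picks any $u'$ consistent with $Q(0:t-1)$ and outputs $A^tg(u')$. By Lemma \ref{curvelem}, this component of the error is at most $c\vro^te(t)$. The complementary component is $O(\vro^t)$ by A3.

In the other case of A1, the coder knows $X(0)$ at time $n-1$ and starts the same code then. The delay changes the error bound by a constant factor. $\Box$

\subsection{Discussion}

Taking $r(t)=(t+1)^{1+\eps}$ shows that the two conditions differ by a factor $t^{1+\eps}$ in accuracy. In particular, under A1--A3, some polynomial accuracy is achievable iff the channel sustains $tH-k\log(t+1)$ for some $k$.

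Theorem V.1 of \cite{nair} follows as well. Cuts at a fixed time show that bounded error requires $\log M(t)\geq tH-O(\log t)$. If $C_0>H$, a repeated block code meets the sufficient condition with $e\equiv1$ and a slightly smaller $\vro$, chosen to satisfy A3.

{\bf Example:} The summability condition on $r$ cannot be weakened in general. Let $\mb S=[0,1]$ and let $Q(t-1)$ be any number within $2^{-t}$ of $S(0)$. The plant $A=2$, $G=1$ has bounded error for $\vro=1$. Suppose a signal $S$ sustains $t-\log r(t)$, so that $|\mathcal P_t|\geq c2^t/r(t)$. The range of $S(0)$ must then have $N_t\geq|\mathcal P_t|-1$ gaps of length at least $2^{-t}$. As the gaps have total length at most 1, $\sum_t2^{-t}N_t\leq2$. Hence $\sum_t1/r(t)<\infty$.

\section{State Estimation at Capacity}
\label{critsec}

In this section the channel is finite and memoryless, with graph $\Gamma$ and $\Theta:=\Theta(\Gamma)$. Probability is used only as a counting device.

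For $\mb U\subseteq\mb X$, let $\Gamma^t[\mb U]$ be the subgraph of $\Gamma^t$ induced by the length-$t$ prefixes of $f(\mb U)$. Let $\vol$ denote Lebesgue outer measure, so that coders need not be measurable. Whenever (\ref{key}) holds,
\begin{equation}
\vol(\mb U)\leq(2e(t))^d\,2^{-tH}\alpha(\Gamma^t[\mb U]).
\label{volbnd}
\end{equation}
To see this, take a maximal set of points of $\mb U$ with pairwise nonconfusable prefixes, and apply (\ref{key}) around each. Setting $\mb U=\mb X$ shows that $\vro^{-t}E(t)$ cannot tend uniformly to zero when $C_0=H$. The remaining question is whether it can stay bounded.

\subsection{An Additivity Criterion}

Shannon showed that $\Theta(\Gamma_1+\Gamma_2)\geq\Theta(\Gamma_1)+\Theta(\Gamma_2)$ and conjectured equality \cite{shannon}. The conjecture is false \cite{alon}. The next theorem shows that its failure always obstructs estimation at capacity.

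\begin{thm}[Bounded Error at Capacity]
\label{critthm}
Consider a finite memoryless channel with graph $\Gamma=\Gamma_1+\cdots+\Gamma_k$. Assume A1--A2 and $C_0=H$. If bounded error is achievable, then
\begin{equation}
\Theta(\Gamma)=\Theta(\Gamma_1)+\cdots+\Theta(\Gamma_k).
\label{additive}
\end{equation}

Conversely, if (\ref{additive}) and A3 hold and each $\Gamma_i$ attains its capacity at a finite length, then bounded error is achievable.
\end{thm}

The sequence of summands used by an input is called its {\em pattern}. The receiver always knows the pattern so far.

\subsubsection{Proof of Necessity}

Zuiddam's duality theorem \cite{zuiddam} provides a nonnegative function $\varphi$ on finite graphs with $\varphi(\Gamma)=\Theta$ that is additive under $+$, multiplicative under $\boxtimes$, equal to 1 on a single vertex, and no larger on an induced subgraph than on the whole graph. In particular $\alpha\leq\varphi$, and so $\Theta(\Gamma_i)\leq\varphi(\Gamma_i)$. If (\ref{additive}) fails, then after relabelling
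\[
\xi:=\varphi(\Gamma_1)>\Theta(\Gamma_1).
\]
It will be shown that the coder must sometimes use $\Gamma_1$ for a long run at rate $\log\xi$, and that earlier transmissions cannot make up the shortfall.

Suppose the error is bounded, and rescale coordinates so that (\ref{key}) holds with $e\equiv1$. A {\em $t$-cell} is a set $D^{-t}(z+[0,1)^d)$ with $z\in\ZZ^d$; its volume is $\Theta^{-t}$. Two $t$-cells are {\em apart} if their indices differ by at least 2 in some coordinate. By (\ref{key}), the inputs of states in such cells are not related by $\sim_t$. In any finite family of $t$-cells, at least a fraction $2^{-d}$ are pairwise apart. Since $\sup_t\|D^{-t}\|<\infty$, comparing volumes gives a constant $c_0$ such that $\mb X$ meets at most $c_0\Theta^t$ $t$-cells, and each $t$-cell meets at most $c_0\Theta^j$ $(t+j)$-cells. Put
\[
\kappa:=4/\nu,\qquad K:=3^d\kappa+1,\qquad p_i:=\varphi(\Gamma_i)/\Theta .
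\]
The $p_i$ sum to 1. Fix a run length $m$, to be specified in Step 3, and then $\eps\in(0,1)$ with
\begin{equation}
(m+1)2^{d+1}\eps\leq p_1^m\nu/16.
\label{epsdef}
\end{equation}

{\em Step 1: Few cells have large $\varphi$.} For $\mb U\subseteq\mb X$ put $\beta_t(\mb U):=\Theta^{-t}\varphi(\Gamma^t[\mb U])$. As $\Gamma^{t+1}[\mb U]$ is an induced subgraph of $\Gamma^t[\mb U]\boxtimes\Gamma$, this decreases to a limit $\beta(\mb U)\in[0,1]$.

Choose $\mb X'\subseteq\mb X$ that maximizes $\kappa\vol(\cdot)-\beta(\cdot)$ to within $\eps$. The value at $\mb X$ is at least 3, so $\vol(\mb X')\geq\nu/2$. By near-maximality,
\begin{equation}
\beta(\mb X')-\beta(\mb R)\leq\kappa\vol(\mb X'\setminus\mb R)+\eps,\quad\mb R\subseteq\mb X'.
\label{nearmax}
\end{equation}
Choose $t_0$ such that $\beta_t(\mb X')\leq\beta(\mb X')+\eps$ for $t\geq t_0$.

Call a $t$-cell $\mb P$ {\em heavy} if $\varphi(\Gamma^t[\mb P\cap\mb X'])>K$. For $t\geq t_0$, take $h$ heavy $t$-cells that are pairwise apart. Let $\mb R$ consist of the points of $\mb X'$ in cells apart from all of them, so that $\vol(\mb X'\setminus\mb R)\leq3^dh\Theta^{-t}$. Additivity and monotonicity of $\varphi$, followed by (\ref{nearmax}), give
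\begin{align*}
hK\Theta^{-t}&\leq\beta_t(\mb X')-\beta_t(\mb R)\leq\beta(\mb X')-\beta(\mb R)+\eps\\
&\leq3^d\kappa h\Theta^{-t}+2\eps .
\end{align*}
Thus $h\Theta^{-t}\leq2\eps$, and the heavy $t$-cells have total volume at most $2^{d+1}\eps$.

{\em Step 2: Long runs occur.} By (\ref{volbnd}) and $\alpha\leq\varphi$, the states with a given pattern $(w_0,\ldots,w_{T-1})$ have volume at most $2^d\prod_ip_{w_i}$. Let $\mb R_t$ be the set of states in $\mb X'$ whose inputs at times $t,\ldots,t+m-1$ all lie in $\Gamma_1$.

Apply the law of large numbers to independent pattern letters with distribution $(p_i)$. As $T\to\infty$, every point of $\mb X'$ outside a set of volume $o(1)$ lies in at least $p_1^mT/2$ of the sets $\mb R_t$ with $t_0\leq t\leq T-m$. For large $T$ these points have volume at least $\nu/4$. Integrating the indicators of measurable hulls of the $\mb R_t$ yields a time $t\geq t_0$ with $\vol(\mb R_t)\geq p_1^m\nu/8$.

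Remove from $\mb R_t$ all heavy $(t+j)$-cells for $0\leq j\leq m$. By Step 1 and (\ref{epsdef}), volume at least $p_1^m\nu/16$ remains. Normalize by setting $\mu:=\Theta^tp_1^{-m}\vol$. Some $t$-cell contains a part $\mb W$ of the remainder with
\begin{equation}
\mu(\mb W)\geq\eta_0:=\frac{\nu}{16c_0},\qquad\alpha(\Gamma^t[\mb W])\leq K,
\label{Wprop}
\end{equation}
the second inequality holding because that cell is not heavy.

If $\mb U\subseteq\mb W$ lies in one $(t+j)$-cell, with $j\leq m$, then $\Gamma^{t+m}[\mb U]$ is an induced subgraph of $\Gamma^{t+j}[\mb U]\boxtimes\Gamma_1^{m-j}$. Its independence number is therefore at most $K\xi^{m-j}$. As $p_1\Theta=\xi$, (\ref{volbnd}) gives
\begin{equation}
\mu(\mb U)\leq2^dK\xi^{-j}.
\label{cellbnd}
\end{equation}

{\em Step 3: Repeated splitting.} For $\eta>0$, choose $j=j(\eta)\geq1$ with
\begin{equation}
\frac{\eta\xi^j}{2\cdot4^dK}>\Theta(\Gamma_1)^j,\qquad\text{and put}\quad\eta':=\frac{\eta}{2c_0\Theta^j|\mb S|^j}.
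\label{jdef}
\end{equation}
Suppose that $j\leq m$ and that $\mb U\subseteq\mb W$ has $\mu(\mb U)\geq\eta$. Classify the points of $\mb U$ by their $(t+j)$-cell and their input word at times $t,\ldots,t+j-1$. There are at most $c_0\Theta^j|\mb S|^j$ classes, so the union of those with $\mu\geq\eta'$ has $\mu\geq\eta/2$. By (\ref{cellbnd}) and (\ref{jdef}), more than $\alpha(\Gamma_1^j)$ of these classes can be chosen in cells that are pairwise apart.

Two chosen classes must carry equal or adjacent words of $\Gamma_1^j$. Yet no input from one is related by $\sim_{t+j}$ to an input from the other. Since the channel is memoryless, they are not related by $\sim_t$ either. Thus $\mb U$ contains two sets, each with $\mu\geq\eta'$, that are already completely distinguishable at time $t$.

Choose $q\geq1$ with $2^q>K$, put $\eta_{i+1}:=\eta_i'$, and let $m:=\max_{i<q}j(\eta_i)$. This is not circular, since $K$, $c_0$ and $\eta_0$ do not depend on $m$. Splitting $\mb W$ through $q$ rounds gives $2^q$ nonempty sets that are pairwise distinguishable at time $t$. Hence $\alpha(\Gamma^t[\mb W])\geq2^q>K$, contradicting (\ref{Wprop}).

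\subsubsection{Proof of Sufficiency}

Write $\Theta_i:=\Theta(\Gamma_i)$, and fix a code for $\Gamma_i$ of length $n_i$ and size $\Theta_i^{n_i}$. Let a point of $\mb K$ consist of an infinite pattern and, for each $i$, an infinite stream of codewords for $\Gamma_i$. Use the product measure in which pattern letters have probabilities $\Theta_i/\Theta$ and codewords are uniform. Whenever the pattern shows $i$, send the next letter of the $i$th stream.

Let $\mathcal K_t$ record the first $t$ pattern letters and all completed codewords. If $\Gamma_i$ has been used $a_i$ times, the corresponding set has measure at most
\[
\prod_i(\Theta_i/\Theta)^{a_i}\,\Theta_i^{n_i-a_i}=c\,\Theta^{-t}.
\]
By Lemma \ref{masslem} the channel sustains $tC_0$, and Theorem \ref{estthm} applies with $e\equiv1$. $\Box$

{\bf Remarks:} Step 3 adapts the construction of a perfect clique in the open colouring dichotomy \cite{feng}. The code used for sufficiency is a sequential form of Shannon's code for sums \cite{shannon}; see \cite{charpenay,meiburg} for variable-length and automaton codes.

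{\bf Example:} A pentagon together with an isolated vertex has $\Theta=\sqrt5+1$, and the pentagon attains its capacity $\sqrt5$ at length two \cite{lovasz}. No block code reaches $C_0$, as no positive power of $\Theta$ is an integer. Nevertheless, every plant with $H=C_0$ that satisfies A1--A3 can be estimated with bounded error.

\subsection{Block Codes Do Not Decide the Question}

Consider the 63 lines spanned by the roots of $E_7$. Let $\Gamma_+$ join two lines if they are orthogonal, and let $\Gamma_-$ be its complement. The graph $\Gamma_+$ is the symplectic graph studied in \cite{peeters,leung}.

\begin{lem}
\label{e7lem}
For all integers $a,a'\geq0$,
\[
\alpha(\Gamma_+^{a}\boxtimes\Gamma_-^{a'})=7^{\max(a,a')}\,9^{\min(a,a')}.
\]
\end{lem}

{\em Proof:} See appendix \ref{e7pf}. $\Box$

{\bf Example:} For $\Gamma=\Gamma_++\Gamma_++\Gamma_-$,
\[
M(t)=\sum_{a=0}^t\binom ta2^a\min\{7^a9^{t-a},\,9^a7^{t-a}\}\leq23^t.
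\]
The terms with $a\geq t/2$ sum to $23^t$ times the probability that a binomial variable with parameters $t$ and $14/23$ is at least $t/2$. Hence $M(t)/23^t\to1$. The peak maximin information of this channel thus differs by $o(1)$ bits from that of an errorless 23-letter channel. The plant $A=23$, $G=1$, with $\vro=1$, can be estimated with bounded error over the errorless channel. Over $\Gamma$ it cannot, because $23>7+7+7$.

\subsection{A Cube-Root Law}

The growth of the error can be quantified for the following class.

\begin{dfn}[Balanced Channel]
A finite memoryless channel is {\em balanced} if its graph is a sum $\Gamma_1+\Gamma_2$ such that, with $N:=\alpha(\Gamma_1\boxtimes\Gamma_2)$ and some $\theta\in(0,1)$,
\begin{equation}
\alpha(\Gamma_1^a\boxtimes\Gamma_2^{a'})\leq N^{(a+a')/2}\theta^{|a-a'|},\quad a,a'\geq0.
\label{balanced}
\end{equation}
$\diamondsuit$
\end{dfn}

{\bf Remarks:} By Lemma \ref{e7lem}, the 126-letter channel $\Gamma_++\Gamma_-$ is balanced, with $N=63$ and $\theta=\sqrt7/3$. Summing (\ref{balanced}) over patterns gives $M(t)\leq c(2\sqrt N)^t/\sqrt t$, while $M(t)\geq\binom t{\lfloor t/2\rfloor}N^{\lfloor t/2\rfloor}$. So $\Theta=2\sqrt N$ and $\log M(t)=tC_0-\frac12\log t+O(1)$. Block losses of this order are known from \cite{chen}, where the numbers of letters of two kinds are also tracked. The sequential loss is far larger.

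\begin{thm}
\label{cubethm}
A balanced channel sustains $tC_0-ct^{1/3}$ if $c$ is large enough, but not if $c>0$ is small enough.

If A1--A3 hold and $H=C_0$, there are $c_1,c_2>0$ such that accuracy $2^{c_2t^{1/3}}$ is achievable, while every coder-estimator satisfies
\[
\max_{t\leq T}\ \vro^{-t}\sup\llb\|E(t)\|\rrb\geq2^{c_1T^{1/3}}
\]
for all large $T$.
\end{thm}

{\em Proof:} The {\em imbalance} of a finite pattern is the number of uses of $\Gamma_1$ minus the number of uses of $\Gamma_2$. For a uniformly random pattern it is a simple random walk $Z_t$.

For the lower bound, allow $\delta:=C_0-H\geq0$. Let $R$ be a positive integer, and suppose that $\vro^{-t}\sup\llb\|E(t)\|\rrb\leq B$ for $t\leq R^3$. By (\ref{volbnd}) and (\ref{balanced}), the states with a given pattern of length $t\leq R^3$ and imbalance $z$ have volume at most $(2B)^d2^{\delta t}2^{-t}\theta^{|z|}$. Stop the pattern at the first time $\tau$ at which $|Z_\tau|=R$ or $\tau=R^3$. Summing over stopped patterns gives
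\[
\nu\leq(2B)^d\,2^{\delta R^3}\big(\theta^R+\Pr[\tau=R^3]\big).
\]
With $\psi:=\pi/(4R)$, the process $\cos(\psi Z_t)/(\cos\psi)^t$ is a martingale, and $\cos(\psi Z_\tau)\geq1/\sqrt2$. Optional stopping yields
\[
\Pr[\tau=R^3]\leq\sqrt2(\cos\psi)^{R^3}\leq\sqrt2\exp(-\pi^2R/32).
\]
Hence, for some $\gamma>0$ depending only on $\theta$,
\begin{equation}
(2B)^d\geq\tfrac13\nu\,2^{\gamma R-\delta R^3}.
\label{lower}
\end{equation}
Taking $\delta=0$ and $R=\lfloor T^{1/3}\rfloor$ proves the error bound. By Theorem \ref{estthm} for a scalar plant, it also shows that small values of $c$ are not sustained.

For achievability, fix an $N$-word code in $\Gamma_1\boxtimes\Gamma_2$. A {\em digit} in $\{1,\ldots,N\}$ selects one of its pairs of letters. The two letters of the $j$th digit are sent at the $j$th use of $\Gamma_1$ and the $j$th use of $\Gamma_2$. After $t$ steps with imbalance $z$, exactly $(t+|z|)/2$ digits have been started, and the first $(t-|z|)/2$ can be decoded.

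Generate the pattern in stages, stage $k\geq1$ having length $2k^2$. If the stage begins with imbalance $z$, allow those continuations whose own partial sums stay below $2k$ in magnitude and whose total $z'$ satisfies $zz'\leq0$. By Kolmogorov's maximal inequality and symmetry, at least a quarter of all continuations are allowed. By induction, the imbalance has magnitude at most $2k$ at the end of stage $k$ and at most $4k$ within it.

Choose uniformly among the allowed continuations, and choose the digits uniformly and independently. Let $\mathcal K_t$ record the first $t$ pattern letters and the decodable digits. For $t$ in stage $k$, each of its sets has measure at most
\[
4^k2^{-t}N^{-(t-4k)/2}=(2N)^{2k}2^{-tC_0}.
\]
Since $k=O(t^{1/3})$, Lemma \ref{masslem} and Theorem \ref{estthm} complete the proof. $\Box$

\subsection{Scalar Systems with Disturbances}

The same effect appears below capacity. Let
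\begin{equation}
X(t+1)=\lambda X(t)+V(t),\qquad Y(t)=X(t),
\label{distplant}
\end{equation}
where $(X(0),V(0),V(1),\ldots)$ ranges over $[-1,1]^\infty$ and $\lambda=2^{C_0-\delta}$. Let $\mathcal E(\delta)$ be the infimum over coder-estimators of $\sup_t\sup\llb|E(t)|\rrb$. Theorem V.2 of \cite{nair} shows that it is finite for $0<\delta<C_0$. Over an errorless channel, uniform quantization gives $\mathcal E(\delta)=O(1/\delta)$.

\begin{thm}
\label{distthm}
For the plant (\ref{distplant}) and a balanced channel satisfying A2, there are $c_3,c_4>0$ such that, for all small $\delta>0$,
\[
2^{c_3/\sqrt\delta}\leq\mathcal E(\delta)\leq2^{c_4/\sqrt\delta}.
\]
\end{thm}

{\em Proof:} For the lower bound, take $V\equiv0$ and put $R=\lfloor\sqrt{\gamma/(2\delta)}\rfloor$ in (\ref{lower}), with $\vro=d=1$. Here $\nu$ does not depend on $\delta$.

For the upper bound, let $R\geq2$ be the least integer with $\chi:=\cos(\pi/(2R))\geq2^{-\delta/2}$, so that $R=O(\delta^{-1/2})$. Put $h(z):=\cos(\pi z/(2R))$. For $|z|<R$ the two numbers $h(z\pm1)/(2\chi h(z))$ sum to 1, and a step to $\pm R$ receives weight 0.

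The coder keeps an interval $\mb I(t)\ni X(t)$ of length $\ell(t)$, starting from $[-1,1]$. At imbalance $z$ it divides $\mb I(t)$ in these two proportions, one part for each summand, omitting a part of weight 0. If using a summand would start a new digit, its part is divided further into $N$ equal pieces. The piece containing $X(t)$ determines the summand and any new digit, and the letter is sent as in the previous proof. Then $\mb I(t+1)$ is $\lambda$ times this piece plus $[-1,1]$.

If $q(t)$ is the relative length of the piece, then $\ell(t+1)=\lambda q(t)\ell(t)+2$. Over any $j$ consecutive steps, at least $(j-R)/2$ digits are started and the factors $h$ telescope. As $1/R\leq h(z)\leq1$ for integers $|z|<R$, the product of $\lambda q$ over these steps is at most
\[
RN^{R/2}\Big(\frac{\lambda}{2\chi\sqrt N}\Big)^j\leq RN^{R/2}2^{-\delta j/2}.
\]
Thus $\ell(t)\leq\bar\ell:=2RN^{R/2}/(1-2^{-\delta/2})$ for all $t$.

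At time $t\geq2R$ the receiver has decoded at least $(t-R)/2$ digits. These include all digits started in the first $t-2R$ steps, so it can compute $\mb I(t-2R)$. It outputs $\lambda^{2R}$ times the midpoint, and outputs 0 before time $2R$. The error is at most $\lambda^{2R}(\bar\ell+2R)=2^{O(1/\sqrt\delta)}$. $\Box$

{\bf Remark:} The cosine martingale and the Doob transform used above are standard tools for random walks confined to an interval.

\section{Conclusion}

The maximin information identity of \cite{nair} was extended to an exact theorem for arbitrary schedules of decoding deadlines, and used to resolve subexponential factors in the estimation error. When $C_0=H$, additivity over components was shown to be necessary for bounded error over any finite memoryless channel. Under A1--A3 it is also sufficient if the components attain their capacities at finite lengths. For balanced channels, the cost of sequential operation was determined up to constant factors.

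Some questions remain. Theorem \ref{critthm} does not decide the critical case for a connected graph that fails to attain its capacity at a finite length. It is not known here whether the factor $r$ in Theorem \ref{estthm} can be removed for memoryless channels, which would give an exact criterion for that case too. The sharp constants in Theorems \ref{cubethm} and \ref{distthm} are also left open.

\begin{thebibliography}{99}
\bibitem{nair} G. N. Nair, ``A nonstochastic information theory for communication and state estimation,'' {\em IEEE Trans. Automat. Control}, vol. 58, pp. 1497--1510, 2013.
\bibitem{shannon} C. E. Shannon, ``The zero error capacity of a noisy channel,'' {\em IRE Trans. Inform. Theory}, vol. 2, pp. 8--19, 1956.
\bibitem{saberi} A. Saberi, F. Farokhi and G. N. Nair, ``Bounded estimation over finite-state channels: Relating topological entropy and zero-error capacity,'' arXiv:2003.11954.
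\bibitem{zafzouf} G. Zafzouf, G. N. Nair and F. Farokhi, ``Uniformly bounded state estimation over multiple access channels,'' arXiv:2002.03294.
\bibitem{rangi} A. Rangi and M. Franceschetti, ``Non-stochastic information theory,'' arXiv:1904.11632.
\bibitem{chen} S. Chen, S. Chen, Z. Liang, S. Mao and J. Zuoning, ``Shannon capacity of finite graphs: From finite codes to product laws,'' arXiv:2612.24294.
\bibitem{sahai} A. Sahai and S. Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I,'' {\em IEEE Trans. Inform. Theory}, vol. 52, pp. 3369--3395, 2006.
\bibitem{lyons} R. Lyons, ``Random walks and percolation on trees,'' {\em Ann. Probab.}, vol. 18, pp. 931--958, 1990.
\bibitem{matveev} A. S. Matveev and A. V. Savkin, ``Shannon zero error capacity in the problems of state estimation and stabilization via noisy communication channels,'' {\em Int. J. Control}, vol. 80, pp. 241--255, 2007.
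\bibitem{alon} N. Alon, ``The Shannon capacity of a union,'' {\em Combinatorica}, vol. 18, pp. 301--310, 1998.
\bibitem{zuiddam} J. Zuiddam, ``The asymptotic spectrum of graphs and the Shannon capacity,'' {\em Combinatorica}, vol. 39, pp. 1173--1184, 2019.
\bibitem{feng} Q. Feng, ``Homogeneity for open partitions of pairs of reals,'' {\em Trans. Amer. Math. Soc.}, vol. 339, pp. 659--684, 1993.
\bibitem{charpenay} N. Charpenay and M. Le Treust, ``Variable-length coding for zero-error channel capacity,'' arXiv:2001.03523.
\bibitem{meiburg} A. Meiburg, ``Bounding the graph capacity with quantum mechanics and finite automata,'' arXiv:2403.10985.
\bibitem{lovasz} L. Lov\'asz, ``On the Shannon capacity of a graph,'' {\em IEEE Trans. Inform. Theory}, vol. 25, pp. 1--7, 1979.
\bibitem{peeters} R. Peeters, ``Orthogonal representations over finite fields and the chromatic number of graphs,'' {\em Combinatorica}, vol. 16, pp. 417--431, 1996.
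\bibitem{leung} D. Leung, L. Man\v{c}inska, W. Matthews, M. Ozols and A. Roy, ``Entanglement can increase asymptotic rates of zero-error classical communication over classical channels,'' arXiv:1009.1195.
\bibitem{dai} X.-R. Dai, H. Rao and S.-Q. Zhang, ``Space-filling curves of self-similar sets (II): Edge-to-trail substitution rule,'' arXiv:1511.05411.
\bibitem{zhang} S.-Q. Zhang, ``Optimal parametrizations of a class of self-affine sets,'' arXiv:1805.05753.
\bibitem{keleti} T. Keleti, A. M\'ath\'e and O. Zindulka, ``Hausdorff dimension of metric spaces and Lipschitz maps onto cubes,'' {\em Int. Math. Res. Not.}, pp. 289--302, 2014.
\bibitem{haemers} W. Haemers, ``On some problems of Lov\'asz concerning the Shannon capacity of a graph,'' {\em IEEE Trans. Inform. Theory}, vol. 25, pp. 231--232, 1979.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{curvelem} (Adapted Space-Filling Curve)}
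\label{curvepf}

The curve is built by substituting paths for edges, as is done for self-similar and self-affine sets in \cite{dai,zhang}. Here the substitution changes with the scale. The idea of composing a tree code with a Peano curve appears in \cite{keleti}.

Put $F_t:=D^t/e(t)$. It suffices to find a continuous $g:[0,1]\to\RR^d$ whose range has nonempty interior and which satisfies $\|F_t(g(u)-g(u'))\|\leq c$ whenever $|u-u'|\leq c'/|\det F_t|$, for some $c,c'>0$. Indeed, $c'$ can be enlarged by the triangle inequality, the parameter can be rescaled, and the range can be dilated and translated. For $d=1$ take $g(u)=u$. Let $d\geq2$, and let $\sigma>1$ be the least eigenvalue magnitude. Changing finitely many values of $e$, assume that $1\leq e(t+1)/e(t)\leq\sqrt\sigma$ for all $t$.

{\em Bases.} In real Jordan coordinates, $D=O\Lambda U$ with commuting factors. Here $O$ is orthogonal, $\Lambda$ is diagonal and equals the eigenvalue magnitude on each Jordan block, and $U$ is unipotent, upper triangular and block diagonal. Rescaling coordinates brings $U$ arbitrarily close to $I$.

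Call a matrix {\em admissible} if it has the last three properties, and {\em reduced} if in addition its entries have magnitude at most 1. By column operations, every admissible $P$ has an admissible integer matrix $W$ with $PW$ reduced. If $P$ is a product of two reduced matrices, the entries of $W=P^{-1}(PW)$ are bounded by an integer $w$ depending only on $d$. Choose an integer $\tau$ with $\sigma^{\tau/2}\geq w+3$, and then coordinates in which $U^\tau$ is reduced.

Put $P_0:=I$ and $P_{k+1}:=P_kW_k$, where the admissible integer matrix $W_k$ makes $U^{(k+1)\tau}P_{k+1}$ reduced. Its entries are bounded by $w$. Put $\Delta_0:=I/e(0)$ and $\Delta_{k+1}:=\Delta_kN_k$, where $N_k$ is the entrywise integer part of $\Lambda^{(k+1)\tau}\Delta_k^{-1}/e((k+1)\tau)$. By induction, the diagonal entries of $\Lambda^{k\tau}\Delta_k^{-1}/e(k\tau)$ lie in $[1,2)$, and those of $N_k$ are bounded and at least $w+3$. These diagonal matrices commute with admissible ones. So $B_k:=P_k\Delta_k^{-1}$ satisfies $B_{k+1}=B_kW_kN_k^{-1}$ and
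\begin{equation}
\|F_{k\tau}B_k\|\leq c,\qquad1\leq|\det F_{k\tau}B_k|<2^d.
\label{basisbnd}
\end{equation}

Pass from $B_k$ to $B_{k+1}$ by replacing columns in the order $i=d,\ldots,1$. Each replacement changes one vector $v_i$ of the current basis to a vector $v_i'$ with
\[
v_i=mv_i'+\sum_{l\neq i}a_lv_l,
\]
where $m$ and $a_l$ are integers and $|a_l|\leq m-3$.

{\em Tours.} An {\em edge} is a step $\pm v_l$ from a point of the current lattice. A {\em tour} is a walk from 0 that uses exactly one edge from each class modulo $\mb L_0:=B_0\ZZ^d$. The steps $v_1,-v_1,\ldots,v_d,-v_d$ form a tour for $B_0$.

Each replacement converts a tour into a tour, as follows. For $l\neq i$, choose nonempty proper subsets $J_l^+,J_l^-$ of $\{1,\ldots,m-1\}$ with $|J_l^+|-|J_l^-|=a_l$. Leave the edges $\pm v_l$, $l\neq i$, unchanged. Replace an edge $+v_i$ by $m$ steps $v_i'$. After the $j$th of them, insert $+v_l$ if $j\in J_l^+$ and $-v_l$ if $j\in J_l^-$. Replace an edge $-v_i$ by $m$ steps $-v_i'$. After the $(m-j)$th of them, for $1\leq j<m$, insert $+v_l$ if $j\notin J_l^+$ and $-v_l$ if $j\notin J_l^-$.

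Endpoints are preserved. The cosets of the old lattice in the new one are represented by $jv_i'$, $0\leq j<m$. Hence the $2d$ replacement paths together use each class of new edges modulo the old lattice exactly once, and the result is a tour.

The tour for $B_k$, called level $k$, has $n_k=2d|\det B_0/\det B_k|$ edges. When column $i$ is replaced, an edge $\pm v_i$ acquires descendants in both directions of every other column. At the next replacement these acquire both directions of column $i$. Directions are never lost, so each level-$k$ edge has level-$(k+2)$ descendants in all $2d$ directions. The number of descendants of an edge depends only on its direction and level. Therefore each level-$k$ edge has at least $n_T/n_{k+2}$ descendants at level $T\geq k+2$.

{\em The limit.} Let $g_T$ traverse the level-$T$ tour, spending time $1/n_T$ on each edge. If $|u-u'|\leq1/n_{k+2}$, then $g_T(u)$ and $g_T(u')$ descend from equal or consecutive level-$k$ edges. Each edge has boundedly many descendants at the next level. By (\ref{basisbnd}),
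\begin{align}
\|F_{k\tau}(g_T(u)-g_T(u'))\|&\leq c\sum_{j\geq k}\|F_{k\tau}B_j\|\nonumber\\
&\leq c\sum_{i\geq0}\|D^{-i\tau}\|\sigma^{i\tau/2}<\infty,
\label{modulus}
\end{align}
uniformly in $k$ and $T\geq k+2$. As $F_t^{-1}\to0$, the $g_T$ are equicontinuous. A subsequence converges uniformly to a map $g$ that also satisfies (\ref{modulus}). For $k\tau\leq t<(k+1)\tau$, the matrices $F_tF_{k\tau}^{-1}$ are bounded and $n_{k+2}\leq c|\det F_t|$. This gives the required modulus of continuity.

Finally, $g_T([0,1])+\mb L_0$ contains $B_T\ZZ^d$, and $B_T\to0$. The closed set $g([0,1])+\mb L_0$ is therefore all of $\RR^d$. By Baire's theorem, $g([0,1])$ has nonempty interior.

\section{Proof of Lemma \ref{e7lem}}
\label{e7pf}

Realize the roots of $E_7$ in the zero-sum hyperplane of $\RR^8$. They are the 56 differences $\mb e_i-\mb e_j$ of distinct standard basis vectors and the 70 vectors with four entries $1/2$ and four entries $-1/2$. Pick one root on each line. The Gram matrix has diagonal entries 2, other entries in $\{0,\pm1\}$, and real rank 7.

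The roots $\mb e_i-\mb e_8$, $i\leq7$, are pairwise nonorthogonal. Halving the seven nonconstant rows of a normalized Hadamard matrix of order 8 gives pairwise orthogonal roots. So each of $\Gamma_\pm$ has both a clique and an independent set of size 7. The 63 pairs $(v,v)$ are independent in $\Gamma_+\boxtimes\Gamma_-$. Product codes thus give the lower bound $63^{\min(a,a')}7^{|a-a'|}$, which is the stated value.

For the upper bound, use the rank argument of Haemers \cite{haemers}. Suppose a matrix over some field has nonzero diagonal and vanishes on distinct nonadjacent pairs. Its $a$th tensor power is diagonal and invertible on any independent set of the $a$th strong power. Such a set therefore has size at most the $a$th power of the rank.

The Gram matrix serves for $\Gamma_-$. Modulo 2 it is alternating and has rank at most 7, hence at most 6. Adding the all-ones matrix gives a binary matrix of rank at most 7 that serves for $\Gamma_+$, as in \cite{peeters}. Thus $\alpha(\Gamma_\pm^a)\leq7^a$.

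The Weyl group acts transitively on the 63 lines and preserves both graphs. A random image of a 7-clique therefore contains each vertex with probability $1/9$. For any graph $\Gamma'$, an independent set of $\Gamma'\boxtimes\Gamma_\pm$ has at most $\alpha(\Gamma')$ elements whose last letter lies in a given clique. Averaging gives $\alpha(\Gamma'\boxtimes\Gamma_\pm)\leq9\alpha(\Gamma')$. Consequently $\alpha(\Gamma_+^a\boxtimes\Gamma_-^{a'})\leq\min\{7^a9^{a'},9^a7^{a'}\}$, as required.

\end{document}
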